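# The Exact Price of Linear Time: Optimal Structured Kernel Interpolation in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured kernel interpolation (SKI) approximates an $n\times n$ Gram matrix by interpolating from $m$ inducing points. Moreno, Xiao and Mei (2025) proved that cubic convolution, with $4^d$ weights per data point, reaches spectral norm error $\epsilon$ with $m=O((n/\epsilon)^{d/3})$. This gives linear time at fixed error only for $d<3$. We remove the restriction on the dimension while using fewer weights. For a Matérn kernel of any smoothness $\nu$ and interpolation of order $r>d$, we obtain $m=O((n/\epsilon)^{d/\min(r,2\nu+d)})$. This holds on a regular grid for uniform random data. On nested grids it holds for arbitrary data, with a logarithmic loss if $r=2\nu+d$. We prove matching lower bounds, which for $r\ge2\nu+d$ apply to every approximation of rank $m$. Consequently, $\binom{2d}{d}<4^d$ weights per point give linear time in every dimension, for every Matérn or RBF kernel, and local schemes on a regular grid need that many. We also show that unmodified cubic SKI needs only $n^{d/6}$ inducing points for relative accuracy, which suffices to control the posterior.

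## 1. Introduction

Gaussian process (GP) regression provides predictions together with their uncertainty, but exact inference involves a dense $n\times n$ Gram matrix $K$. Iterative solvers reduce the problem to multiplying $K$ by vectors. SKI (Wilson and Nickisch, 2015) replaces $K$ by $\tilde K=WK_UW^\top$, where $W$ is sparse and $K_U$ is the Gram matrix of $m$ grid points. A product then costs $O(n+m\log m)$.

Moreno, Xiao and Mei (2025) asked when this cost can be $O(n)$ while $\|K-\tilde K\|_2\le\epsilon$. Their main theorem shows that $m=O((n/\epsilon)^{d/3})$ suffices for cubic convolution and a three times continuously differentiable kernel. It leaves three questions open. Is the barrier at $d=3$ real? Can it be passed without making $W$ denser? What happens for rough kernels, whose entries cannot be interpolated to high order?

| Scheme | Kernel | Weights per row | Inducing points | Linear time |
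|---|---|---|---|---|
| Cubic (Moreno, Xiao and Mei) | $C^3$ | $4^d$ | $O((n/\epsilon)^{d/3})$ | $d<3$ |
| Cubic | any $\nu$ | $4^d$ | $\Omega((n/\epsilon)^{d/3})$ | fails for $d\ge3$ |
| Order $d+1$ | $\nu>1/2$ | $\binom{2d}{d}$ | $\Theta((n/\epsilon)^{d/(d+1)})$ | all $d$ |
| Order $r>2\nu+d$ | $\nu<\infty$ | $\binom{r-1+d}{d}$ | $\Theta((n/\epsilon)^{d/(2\nu+d)})$ | all $d$ |
| Any local grid scheme | any $\nu$ | $<\binom{2d}{d}$ | $\Omega(n)$ | never |
| Cubic, relative error $\eta$ | $\nu>3$ | $4^d$ | $\Theta((n/\eta^2)^{d/6})$ | $d<6$ |

*Table 1. Results for a small fixed tolerance and large $n$. The RBF kernel is $\nu=\infty$. Upper bounds hold for arbitrary data, using nested grids when $2\nu\le r$. Lower bounds hold already for uniform random data.*

We make three contributions.

1. We bound the spectral error without passing through the largest entrywise error. For rough kernels this raises the order of convergence from $2\nu$ to $2\nu+d$, which always exceeds $d$.
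2. We prove lower bounds that allow arbitrary data-dependent weights and an arbitrary matrix in place of $K_U$. They identify the best exponent at every sparsity level.
3. We determine the relative error of cubic SKI and deduce posterior bounds that improve with $m$ in every dimension.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 contains the error bounds and the main result, Theorem 4.6. Section 5 treats inference and Section 6 discusses limitations. Longer proofs are in the appendices.

## 2. Related Work

Three bodies of work are relevant. The first analyzes approximate kernels. The closest paper is Moreno, Xiao and Mei (2025), which also proposes higher-order interpolation as future work. Its first arXiv version states the linear-time range as $d\le3$, and the published version has $d<3$. Barnett, Greengard and Rachh (2023) prove uniform error $O(m^{-2\nu/d})$ for Matérn kernels with $m$ equispaced Fourier features. Both papers bound the spectral error by $n$ times the entrywise error. For $\nu=1/2$ that route asks for $(n/\epsilon)^d$ features, whereas we need $(n/\epsilon)^{d/(d+1)}$. Burt, Rasmussen and van der Wilk (2020) bound the number of variational inducing points, where the factors are dense. Multipole and sparse Cholesky methods (Greengard and Rokhlin, 1987; Schäfer, Sullivan and Owhadi, 2021) have a cost per point that grows with the logarithm of the accuracy. At fixed $\epsilon$, their bounds are therefore near-linear.

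The second develops SKI itself. Kapoor et al. (2021) and Yadav, Sheldon and Musco (2022) reduce the number of weights by piecewise linear simplicial interpolation. Yadav, Sheldon and Musco (2021) make the cost of a solver iteration independent of $n$, a result we use in Section 5.

The third supplies our tools. Total-degree Newton interpolation is classical. So is raising the interpolation order in grid-based summation (Phillips and White, 1997), and our upper bound for smooth kernels is an elementary instance of that idea. For rough kernels we use a large sieve inequality (see Montgomery, 1978). Our nested grids adapt the dyadic subdivision of Birman and Solomyak (1967), whose theory already gives the eigenvalue rate $nm^{-1-2\nu/d}$ for arbitrary data. We change the stopping rule so that the sparse interpolant $WK_UW^\top$ itself attains this rate. Our lower bound is a finite-sample relative of the Strang–Fix (1973) conditions, without shift invariance of the weights. Relative spectral error is a standard criterion in kernel ridge regression (Avron et al., 2017).

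## 3. Gaussian Processes, Structured Kernel Interpolation and Interpolation Rules

### 3.1 Gaussian Processes

After rescaling, the *design* $x_1,\dots,x_n$ lies in $[0,1)^d$. A *uniform design* consists of independent uniform points. The kernel is
$$k(x,y)=\kappa(x-y),\qquad \kappa(z)=\int e^{\mathrm i\omega\cdot z}S(\omega)\,d\omega .$$
Unless stated otherwise, it is one of the following:

- a Matérn kernel of smoothness $\nu>0$, with $S(\omega)\propto(\omega_0^2+|\omega|^2)^{-\beta/2}$ and $\beta=2\nu+d$;
- an RBF kernel, for which we set $\nu=\beta=\infty$.

Given responses $\mathbf y$ with noise variance $\sigma^2$, the predictive mean and covariance at $T$ test points are
$$\mu=K_{\cdot,X}(K+\sigma^2I)^{-1}\mathbf y,\qquad \Sigma=K_{\cdot,\cdot}+\sigma^2I-K_{\cdot,X}(K+\sigma^2I)^{-1}K_{X,\cdot}.$$

### 3.2 Structured Kernel Interpolation

A *regular grid* of spacing $h=1/N$, $N\in\mathbb N$, is a block $U\subset h\mathbb Z^d$ covering the domain, padded by a bounded number of layers. Thus $h^{-d}\le m\le Ch^{-d}$. Its *cells* are the cubes $z+[0,h)^d$ with $z\in h\mathbb Z^d$. We write $\tilde K,\tilde\mu,\tilde\Sigma$ for the quantities formed from the interpolated kernel $\tilde k(x,y)=w(x)^\top K_Uw(y)$.

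As in Moreno, Xiao and Mei (2025), the cost on a regular grid is $n+m\log m$. *Linear time* means that a product with the approximate Gram matrix costs $O(n)$ once its factors are formed.

**Definition 3.1.** A matrix $W\in\mathbb R^{n\times m}$ is *$(s,b)$-local* if row $i$ has at most $s$ nonzero entries, all at grid points within distance $bh$ of $x_i$. The entries are otherwise arbitrary.

### 3.3 Interpolation Rules

**Definition 3.2.** A *rule of order $r$* is a family of operators $I_hf(x)=\sum_{l=1}^sw_l(x)f(u_l(x))$ that reproduce polynomials of total degree less than $r$. The nodes $u_l(x)\in h\mathbb Z^d$ depend only on the cell containing $x$. We require $|u_l(x)-x|\le bh$ and $\sum_l|w_l(x)|\le\Lambda$, with $s,b,\Lambda$ independent of $h$.

Tensor-product cubic convolution (Keys, 1981) has order 3 and $s=4^d$. The next rule spends its nodes more efficiently.

**Definition 3.3.** Write $x=z+ht$ with $z\in h\mathbb Z^d$ and $t\in[0,1)^d$. The *simplex rule of order $r$* is
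$$I_hf(x)=\sum_{|\alpha|<r}\binom{t_1}{\alpha_1}\cdots\binom{t_d}{\alpha_d}\Delta_h^\alpha f(z),$$
where $\Delta_h^\alpha$ is the mixed forward difference. Its nodes are $z+h\alpha$ for $|\alpha|<r$, and their number is
$$s_r=\binom{r-1+d}{d}.$$

Throughout, $\gamma=\min(r,\beta)$. Positive constants $c,C$ may depend on the kernel and on $d,r,s,b,\Lambda$. They never depend on $n$, $h$, $\epsilon$ or the design.

## 4. Important Quantities

Section 4.1 bounds the error from above and below. Section 4.2 converts these bounds into numbers of inducing points and running times.

### 4.1 Error Bounds for the SKI Kernel

#### 4.1.1 Elementwise

The first part of the next lemma treats smooth kernels. The second shows that, for a rough kernel, large errors occur only at nearby pairs of points.

**Lemma 4.1.**

(i) The simplex rule has order $r$. Suppose $r>d$ and $k$ is any symmetric kernel whose derivatives of order $r$ in the first argument are continuous and bounded by $M_r$. Then this rule gives $|k-\tilde k|\le M_r(32h)^r$.

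(ii) For a Matérn kernel, a rule of order $r$, and fixed $0<a\le2\nu$ with $a<r$,
$$|k(x,y)-I_h[k(\cdot,y)](x)|\le Ch^r(h+|x-y|)^{a-r}.$$

*Proof.* See Appendix B.1.

#### 4.1.2 Spectral Norm Error

Let $\rho_h$ be $h^{-d}$ times the largest number of design points in one cell. For evenly spread data, $\rho_h$ is of order $n$.

**Proposition 4.2.** On a regular grid, every rule of order $r$ satisfies
$$\|K-\tilde K\|_2\le C\rho_hh^\gamma .$$
If $2\nu>r$, then $\rho_h$ can be replaced by $n$.

*Proof.* See Appendix B.2.

For clustered data we let the spacing vary. Given a dyadic cube $Q\subseteq[0,1)^d$, put
$$D(Q)=\max_{Q\subseteq Q'\subseteq[0,1)^d}\frac{\#\{i:x_i\in3Q'\}}{|Q'|},$$
where $Q'$ is dyadic and $3Q'$ is its concentric triple. Fix $0<\tau\le n$. Starting from $[0,1)^d$, split a cube into its $2^d$ children whenever
$$\operatorname{side}(Q)^\gamma D(Q)>\tau .$$
Let $h_i$ be the side of the leaf containing $x_i$. *Nested-grid SKI* uses $I_{h_i}$ in row $i$ of $W$, takes $U$ to be the set of nodes used, and again sets $\tilde K=WK_UW^\top$. The maximum in $D(Q)$ forces refinement around a cluster as well as inside it.

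**Proposition 4.3.** For a Matérn kernel, a rule of order $r>d$ and any design, the subdivision has depth $O(\log(2n/\tau))$, and
$$m\le C(n/\tau)^{d/\gamma},\qquad \|K-\tilde K\|_2\le\begin{cases}C\tau,&r\ne\beta,\\ C\tau\log(2n/\tau),&r=\beta.\end{cases}$$

*Proof.* See Appendix B.3.

We turn to lower bounds. Rows that share $s$ nodes span at most $s$ dimensions, so they must miss a polynomial of degree at most $r$ when $s<s_{r+1}$.

**Proposition 4.4.** Fix $r\ge1$, $s<s_{r+1}$ and $b$. For a uniform design, the following hold with probability tending to one, simultaneously for all $1\le m\le cn$.

(i) For a Matérn kernel, $\lambda_{m+1}(K)\ge cnm^{-\beta/d}$.

(ii) For every $(s,b)$-local $W$ on a regular grid of $m$ points, and every $Z\in\mathbb R^{m\times n}$,
$$\|K-WZ\|_2\ge cnm^{-\gamma/d}.$$

*Proof.* See Appendix B.4.

For smooth kernels, cubic convolution falls short of what its $4^d$ weights would allow.

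**Proposition 4.5.** For cubic convolution, a uniform design and any deterministic spacings $h=h_n$, we have $\|K-\tilde K\|_2\ge cnh^3$ with probability tending to one.

*Proof.* See Appendix B.5.

### 4.2 Achieving Errors in Linear Time

The main theorem replaces the exponent $d/3$ by $d/\gamma$ and shows that the new exponent is optimal.

**Theorem 4.6.** Fix a rule of order $r$. For $0<\epsilon\le n$, put
$$m_*=\left(\frac n\epsilon\right)^{d/\min(r,\,2\nu+d)} .$$

**(a) Regular grids.** A regular grid with $m\le Cm_*$ gives $\|K-\tilde K\|_2\le\epsilon$ in both of the following cases:

- for every design, if $2\nu>r$;
- for every $\nu$, with probability at least $1-1/n$, if the design is uniform and $m_*\le cn/\log n$.

In the setting of Lemma 4.1(i), one can take $m\le\big(32(nM_r/\epsilon)^{1/r}+r\big)^d$.

**(b) Arbitrary designs.** Let $r>d$. For every Matérn kernel and every design, nested-grid SKI gives $\|K-\tilde K\|_2\le\epsilon$ with $m\le Cm_*$. If $r=2\nu+d$, the bound on $m$ has an extra factor $\log^{d/r}(2n/\epsilon)$.

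**(c) Optimality.** Fix $s<s_{r+1}$ and $b$. For a uniform design, with probability tending to one, every approximation $WAW^\top$ of error at most $\epsilon$, with $W$ an $(s,b)$-local matrix and $A$ arbitrary, has
$$m\ge c\min(m_*,n).$$
If $r\ge2\nu+d$, the same conclusion holds for every approximation of rank $m\ge1$.

*Proof.* For (a), take $1/h=\lceil(Cn/\epsilon)^{1/\gamma}\rceil$ in Proposition 4.2. In the second case $nh^d\ge\log n$ if $c$ is small, so $\rho_h\le6n$ by Lemma A.1(i). For the explicit bound, take $1/h=\lceil32(nM_r/\epsilon)^{1/r}\rceil$ in Lemma 4.1(i). The simplex rule uses $1/h+r-1$ grid points per axis.

For (b), apply Proposition 4.3 with $\tau=c\epsilon$, or with $\tau=c\epsilon/\log(2n/\epsilon)$ if $r=\beta$. Part (c) follows from Proposition 4.4 and the Eckart–Young theorem. ∎

For smooth kernels the theorem improves the exponent in every dimension without making $W$ denser, since the simplex rule of order $\max(4,d+2)$ has at most $4^d$ nodes. For example, take the RBF kernel and $d=3$. Cubic convolution uses 64 weights and needs $m\asymp n/\epsilon$. Simplex rules give $m=O((n/\epsilon)^{3/4})$ with 20 weights and $m=O((n/\epsilon)^{1/2})$ with 56.

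**Corollary 4.7.** Fix $\epsilon>0$, any dimension $d$, and any Matérn or RBF kernel.

1. With $\binom{2d}{d}$ weights per row, error $\epsilon$ is attained in linear time for every design.
2. For a uniform design, with probability tending to one, every local scheme on a regular grid that has fewer weights and error at most $\epsilon$ has cost $\Omega(n\log n)$.
3. For a uniform design and deterministic regular grids, cubic convolution attains error $\epsilon$ in linear time, with probability tending to one, if and only if $d<3$.

*Proof.* For the first claim, use the simplex rule with $r=d+1$. Then $s_r=\binom{2d}{d}$ and $\gamma>d$, so $m=O(n^{1-c})$. Products with $W$ and $W^\top$ cost $O(n)$. On a regular grid, products with $K_U$ cost $O(m\log m)$.

On nested grids, apply Theorem 4.6(b) with tolerance $\epsilon/2$. Then replace $K_U$ by the matrix of Lemma A.3 with $\delta=\epsilon/(2n\Lambda^2)$. This changes $\tilde K$ by at most $n\Lambda^2\delta=\epsilon/2$ in norm, and the middle product costs $O(m\log^{d+1}n)=o(n)$.

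The second claim is Theorem 4.6(c) with $r=d$, where $m_*=n/\epsilon$. For the third, use Theorem 4.6(a) when $d<3$. When $d\ge3$ and $m=o(n)$, Proposition 4.5 gives error at least $cn/m\to\infty$. ∎

## 5. Gaussian Process Applications

An absolute spectral bound demands the same accuracy in every direction, including those in which $K$ has size $n$. Inference requires less. Section 5.1 bounds a relative error, and Section 5.2 transfers that bound to the posterior.

### 5.1 Relative Error

Define
$$\eta=\big\|(K+\sigma^2I)^{-1/2}(\tilde K-K)(K+\sigma^2I)^{-1/2}\big\|_2,\qquad\gamma_2=\min(2r,\beta).$$
Under this criterion the order of the rule counts twice.

**Theorem 5.1.**

(a) On a regular grid, a rule of order $r$ has $\eta\le\zeta+\zeta^2$, where $\zeta=C\sigma^{-1}(\rho_hh^{\gamma_2})^{1/2}$. If $\nu>r$, then $\rho_h$ can be replaced by $n$.

(b) Consider cubic convolution with $\beta\ge6$, a uniform design and deterministic $h$. For large $n$, we have $\eta\ge c_\sigma\min(1,\sqrt n\,h^3)$ with probability at least $0.9$.

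*Proof.* See Appendix C.1.

For unmodified cubic SKI and $\nu>3$, a small fixed relative error therefore requires exactly order $n^{d/6}$ inducing points. The linear-time range becomes $d<6$.

### 5.2 Posterior Inference

The covariance bound in the first arXiv version of Moreno, Xiao and Mei (2025) scales as $m^{1-3/d}$, and they ask whether it can be improved for $d\ge3$. Together with Theorem 5.1, the following perturbation lemma gives a bound that tends to zero with $h$ in every dimension.

**Lemma 5.2.** Let $\eta<1$ be the relative error for the joint Gram matrix of the $n+T$ training and test points. Then
$$(1-\eta)\Sigma\preceq\tilde\Sigma\preceq(1+\eta)\Sigma,\qquad |\Sigma^{-1/2}(\tilde\mu-\mu)|\le\frac{\eta}{1-\eta}\,|(K+\sigma^2I)^{-1/2}\mathbf y|.$$
If $\mathbf y\sim\mathcal N(0,K+\sigma^2I)$, then also
$$\mathbb E\big[(\tilde\mu-\mu)(\tilde\mu-\mu)^\top\big]\preceq\Big(\frac\eta{1-\eta}\Big)^2\Sigma .$$

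*Proof.* See Appendix C.2.

The grid can now be small enough for the entire solve to take linear time.

**Corollary 5.3.** Use the simplex rule of order $d+1$, and fix $\sigma$ and a relative tolerance. Suppose that $\nu>d+1$, or that $\nu>d/2$ and the design is uniform. Then a regular grid meets the tolerance, with probability at least $1-1/n$ in the second case. On this grid, $(\tilde K+\sigma^2I)^{-1}\mathbf y$ can be computed to any fixed inverse polynomial relative accuracy in $O(n)$ arithmetic operations in total.

*Proof.* Here $\gamma_2>2d$, so Theorem 5.1 and Lemma A.1(i) allow $m=O(n^{1/2-c})$. The condition number is $O(n)$, so conjugate gradients needs $O(\sqrt n\log n)$ iterations. For local rules and stationary kernels, Yadav, Sheldon and Musco (2021) implement each iteration in $O(m\log m)$ operations, with a one-time cost of $O(n+m\log m)$. ∎

## 6. Discussion

The barrier at $d=3$ is real for cubic convolution, but it does not apply to SKI in general. On a regular grid with uniform data, linear time at fixed spectral error requires exactly $\binom{2d}{d}$ local weights per point. With enough weights, sparse interpolation also attains the best low-rank rate for Matérn kernels.

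The results have limits. The dimension is fixed, and the constants grow with it. The sparsity lower bound concerns grids with equal spacing on all axes and stencils of bounded radius, so it does not cover anisotropic or sparse grids. We do not know whether the logarithm at $r=2\nu+d$ is needed for arbitrary designs. For nested grids we bound the cost of each product and do not claim a linear setup cost. Hyperparameter estimation and floating-point error are not analyzed.

## 7. Broader Impact

This work is theoretical. It can help practitioners choose grids that preserve the uncertainty estimates of an exact GP. The bounds do not show that the GP model itself suits a given application.

## A. Auxiliary Technical Results

All cubes below are axis-parallel.

**Lemma A.1.** Let the design be uniform.

(i) For a given $h$ with $nh^d\ge\log n$, we have $\rho_h\le6n$ with probability at least $1-1/n$.

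(ii) Fix a ball $B$ in the domain. With probability tending to one, $B$ contains a *thinned set*: at least $c_Bn$ design points, of which any cube of side $\ell\ge n^{-1/d}$ contains at most $3^dn\ell^d$.

*Proof.* (i) By Chernoff's bound, a given cell holds more than $6nh^d$ points with probability at most $2^{-6nh^d}\le n^{-4}$. Take a union bound over the cells.

(ii) The grid of spacing $n^{-1/d}$ has $(|B|+o(1))n$ cells inside $B$. Each is occupied with probability at least $1-1/e$. Moving one point changes the number of occupied cells by at most one, so this number concentrates by the bounded differences inequality. Keep one point from each occupied cell. A cube of side $\ell$ meets at most $(\ell n^{1/d}+2)^d\le3^dn\ell^d$ cells. ∎

**Lemma A.2.** For each $\theta>0$ there are $\delta>0$ and $J\in\mathbb N$ with the following property. If $p$ is a polynomial of degree at most $r$ whose coefficient vector has norm one, then $\{|p|\le\delta\}$ meets at most $\theta J^d$ of the $J^d$ subcubes of $[0,1]^d$ of side $1/J$.

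*Proof.* The volume of $\{|p|\le2\delta\}\cap[0,1]^d$ tends to zero with $\delta$, uniformly in $p$. Otherwise, compactness of the unit sphere would give a nonzero polynomial vanishing on a set of positive measure. Choose $\delta$ so that this volume is at most $\theta$. The polynomials are uniformly Lipschitz on the cube. Hence, for large $J$, every subcube meeting $\{|p|\le\delta\}$ lies in $\{|p|\le2\delta\}$. ∎

We will use the standard representation of a Matérn kernel as a mixture of Gaussians,
$$\kappa(z)=C\int_0^\infty e^{-z\cdot z/t}\,t^{\nu-1}e^{-\omega_0^2t/4}\,dt.\tag{1}$$
It shows that $\kappa$ is holomorphic and bounded by $\kappa(0)$ on $\{z\in\mathbb C^d:\operatorname{Re}\sum_j z_j^2>0\}$. In particular, $\kappa$ is real analytic away from the origin. The next lemma is the usual tree-code construction.

**Lemma A.3.** Let $k$ be Matérn, let $U\subset2^{-J}\mathbb Z^d$ consist of $m$ points in a fixed bounded set, and let $0<\delta\le1/2$. There is a symmetric matrix within $\delta$ of $K_U$ entrywise that can be applied in $O(m(J+1)\log^d(1/\delta))$ operations.

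*Proof.* Call two dyadic cubes of side $\ell\le1$ *separated* if their centres are at least $3\sqrt d\,\ell$ apart. Assign each pair of distinct points to the first level at which their cubes $Q,Q'$ are separated. This partitions the off-diagonal entries into blocks $Q\times Q'$ on $J+O(1)$ levels. Each cube occurs in $O(1)$ blocks, because the top level has $O(1)$ cubes and at later levels the parents are not separated.

For $u\in Q$ and $u'\in Q'$, write $u-u'=z+w$, where $w$ is the offset of $u$ from the centre of $Q$. Then $z\neq0$ and $|z|\ge5|w|$. For complex $|t|\le2$,
$$\operatorname{Re}\sum_j(z_j+tw_j)^2\ge(|z|-2|w|)^2-4|w|^2>0.$$
By Cauchy's estimate for $t\mapsto\kappa(z+tw)$, the Taylor polynomial of degree $p$ in $w$ has error at most $\kappa(0)2^{-p}$. It factors the block with rank at most $(p+1)^d$, so each level costs $O(m(p+1)^d)$. Take $p=O(\log(1/\delta))$, keep the diagonal exactly, and average the result with its transpose. ∎

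## B. Proofs Related to Important Quantities

### B.1 Proof of Lemma 4.1

(i) In one variable, Newton's formula reads
$$g(z+ht)=\sum_{j<r}\binom tj\Delta_h^jg(z)+\binom tr h^rg^{(r)}(\xi)$$
for some $\xi$, and $|\binom tj|\le1$ for $t\in[0,1]$. Apply it in the first coordinate. Then expand the $j$th term to order $r-j$ in the remaining coordinates, and continue.

A $j$th difference is bounded by $h^j$ times the supremum of the $j$th derivative. The process therefore leaves one remainder for each $|\alpha|=r$, each at most $h^r\sup|\partial^\alpha f|$. So the rule has order $r$, and its error on $k(\cdot,y)$ is at most $2^{r+d-1}M_rh^r$.

We may take $\Lambda=2^{r-1}s_r$, so that $1+\Lambda\le2^{2r+d-1}$. With superscripts marking the interpolated variable,
$$k-\tilde k=(1-I^y)k+I^y(1-I^x)k.\tag{2}$$
Hence $|k-\tilde k|\le2^{3r+2d-2}M_rh^r\le M_r(32h)^r$.

(ii) For any rule of order $r$, Taylor's theorem gives
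$$|f(x)-I_hf(x)|\le Ch^r\max_{|\alpha|=r}\ \sup_{|x'-x|\le bh}|\partial^\alpha f(x')|.\tag{3}$$
Since $a\le2\nu$, the weight in (1) is at most $Ct^{a/2-1}$. For $|\alpha|=r$ we have $|\partial^\alpha e^{-|z|^2/t}|\le Ct^{-r/2}e^{-|z|^2/(2t)}$. Integrating in $t$ and using $a<r$ gives $|\partial^\alpha\kappa(z)|\le C|z|^{a-r}$. With (3), this proves the claim when $|x-y|\ge2bh$.

For the remaining pairs, interpolate under the integral in (1). The error is at most
$$C\int_0^\infty\min(1,h^rt^{-r/2})\,t^{a/2-1}\,dt\le Ch^a.\qquad∎$$

### B.2 Proof of Proposition 4.2

If $2\nu>r$, then $\int|\omega|^rS<\infty$, so $\kappa$ has bounded derivatives of order $r$. By (2) and (3), every entry of $K-\tilde K$ is $O(h^r)$. This proves the last assertion.

For the first assertion we use only $S(\omega)\le C(1+|\omega|)^{-\beta}$. For the RBF kernel, replace $\beta$ by any finite number above $\max(2r,d)$.

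**A large sieve inequality.** Suppose $|x_i'-x_i|\le bh$ for all $i$, and let $R\ge1/h$. Bound the indicator of $\{|\omega|\le R\}$ by $e^{1/2}e^{-|\omega|^2/(2R^2)}$. For $v\in\mathbb R^n$ this gives
$$\int_{|\omega|\le R}\Big|\sum_iv_ie^{\mathrm i\omega\cdot x_i'}\Big|^2d\omega\le CR^d\sum_{i,j}|v_iv_j|e^{-|x_i'-x_j'|^2/(2h^2)}\le C\rho_h(hR)^d|v|^2.\tag{4}$$
The last step bounds row sums, using that each cell contains at most $C\rho_hh^d$ of the points $x_j'$.

Fix a unit vector $v$, write $e_\omega(x)=e^{\mathrm i\omega\cdot x}$, and set
$$F(\omega)=\sum_iv_ie_\omega(x_i),\qquad G(\omega)=\sum_iv_i(I_he_\omega-e_\omega)(x_i).$$
Then $v^\top Kv=\int|F|^2S$ and $v^\top\tilde Kv=\int|F+G|^2S$. Therefore
$$|v^\top(\tilde K-K)v|\le\int(2|F||G|+|G|^2)S.\tag{5}$$

**High frequencies.** Both $F$ and $G$ are sums of at most $s+1$ exponential sums of the form in (4), with coefficient vectors of bounded norm. Summing over dyadic shells and using $\beta>d$,
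$$\int_{|\omega|>1/h}(|F|^2+|G|^2)S\le C\rho_h\sum_{j\ge0}2^{jd}(2^j/h)^{-\beta}\le C\rho_hh^\beta.\tag{6}$$

**Low frequencies.** Put $z_{il}=u_l(x_i)-x_i$. Polynomial reproduction and Taylor's formula give
$$G(\omega)=\sum_{l=1}^s\sum_{|\alpha|=r}\frac{r(\mathrm ih\omega)^\alpha}{\alpha!}\int_0^1(1-t)^{r-1}\sum_iv_iw_l(x_i)(z_{il}/h)^\alpha e_\omega(x_i+tz_{il})\,dt.$$
The innermost sum is again of the form in (4). By Minkowski's inequality,
$$\int_{|\omega|\le1/h}\frac{|G|^2}{|h\omega|^{2r}}\le C\rho_h,\qquad\text{and by (4) directly,}\qquad\int_{|\omega|\le1/h}|F|^2\le C\rho_h.$$
On this region $S(\omega)|h\omega|^p\le Ch^{\min(p,\beta)}$ for $p\in\{r,2r\}$. Cauchy–Schwarz and (6) now give
$$\int|F||G|S\le C\rho_hh^{\min(r,\beta)},\qquad\int|G|^2S\le C\rho_hh^{\min(2r,\beta)}.\tag{7}$$
Substituting (7) into (5) completes the proof. ∎

### B.3 Proof of Proposition 4.3

**Number of inducing points.** A split cube of side $h$ lies in a dyadic cube $Q'$ such that $3Q'$ contains more than $\tau h^{-\gamma}|Q'|$ design points. By the Vitali covering lemma, these cubes $3Q'$ have a disjoint subfamily whose triples cover all of them. Their union therefore has volume at most $9^dnh^\gamma/\tau$. So the number of split cubes of side $h$ is at most
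$$\min\{h^{-d},\ 9^d(n/\tau)h^{\gamma-d}\}.$$

Since $\gamma>d$, splitting stops after $O(\log(2n/\tau))$ levels. Summing the two geometric series on either side of $h=(\tau/n)^{1/\gamma}$ gives $O((n/\tau)^{d/\gamma})$ splits. Each split creates $2^d$ cubes and each leaf contributes at most $s$ nodes. This proves the bound on $m$.

**An entrywise majorant.** If $r\ge\beta$, let $a=2\nu$. If $r<\beta$, choose $a$ with $r-d<a<\min(r,2\nu)$. In both cases Lemma 4.1(ii) applies. Put
$$E_{ij}=h_i^r(h_i+|x_i-x_j|)^{a-r}.$$
Suppose $h_j\le h_i$. Apply (2) at $(x_i,x_j)$, with spacing $h_i$ in the first variable and $h_j$ in the second. The first term is at most $CE_{ji}$. The second involves nodes $u$ with $|u-x_j|\le bh_j\le bh_i$, and these satisfy
$$h_i+|x_i-x_j|\le(1+b)(h_i+|x_i-u|).$$
So the second term is at most $CE_{ij}$. By symmetry, $|(K-\tilde K)_{ij}|\le C(E_{ij}+E_{ji})$ for all $i,j$. It follows that $\|K-\tilde K\|_2\le C\|E\|_2$.

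**The norm of the majorant.** Let $(\mathcal Mv)_i$ be the largest average of $|v_j|$ over the design points in a closed ball centred at $x_i$. The centred maximal operator of any Radon measure on $\mathbb R^d$ is bounded on $L^2$ of that measure, with a constant depending only on $d$ (Mattila, 1995, Theorem 2.19). Applied to $\sum_i\delta_{x_i}$, this gives $|\mathcal Mv|\le C|v|$. If points coincide, first average $|v_j|$ over them, which does not increase the norm.

Let $R=2^jh_i$ with $j\ge0$. If $R\le1$, the ball $B(x_i,R)$ lies in the triple of the dyadic cube of side $R$ containing $x_i$. The leaf containing $x_i$ was not split, so
$$\#\{l:|x_l-x_i|\le R\}\le\tau h_i^{-\gamma}R^d.$$
For $R>1$ the same bound follows by using the root cube. Decomposing row $i$ of $E$ over these radii gives
$$|(Ev)_i|\le C\tau\,(\mathcal Mv)_i\cdot h_i^{r-\gamma}\sum_{R=2^jh_i\le2\sqrt d}R^{a+d-r}.$$
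There are three cases.

- If $r>\beta$, then $\gamma=\beta$ and the sum is $O(h_i^{\beta-r})$.
- If $r<\beta$, then $\gamma=r$ and $a+d-r>0$, so the sum is $O(1)$.
- If $r=\beta$, then $\gamma=r$ and the sum has $O(\log(2n/\tau))$ terms equal to one.

The maximal inequality now gives the stated bound in each case. ∎

### B.4 Proof of Proposition 4.4

We work on the event of Lemma A.1(ii) for finitely many fixed balls. This event does not depend on $m$, $W$ or $Z$.

**Part (i).** Partition space into cubes of side $\ell=c_0m^{-1/d}$, with $c_0$ small. We have $\ell\ge n^{-1/d}$ whenever $m\le c_0^dn$. A thinned set has at least $cn$ points, spread over $O(\ell^{-d})$ cubes with at most $3^dn\ell^d$ in each. So at least $c\ell^{-d}$ cubes hold at least $cn\ell^d$ points each, with $c$ independent of $c_0$. Keep the largest of the $2^d$ parity classes of these cubes. For small $c_0$, this leaves at least $m+1$ pairwise nonadjacent cubes.

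Take translates $\psi_1,\dots,\psi_{m+1}$ of a fixed smooth bump, scaled by $\ell$, that equal one on these cubes and have disjoint supports. For $f=\sum_j\xi_jψ_j$ and each fixed integer $p\ge0$, we have $\|f\|_{H^p}^2\le C\ell^{d-2p}|\xi|^2$. Hölder's inequality on the Fourier side extends this to $p=\beta/2$. The reproducing kernel Hilbert space $\mathcal H$ of $k$ is $H^{\beta/2}(\mathbb R^d)$ with an equivalent norm. Therefore
$$\sum_if(x_i)^2\ge cn\ell^d|\xi|^2\ge cn\ell^\beta\|f\|_{\mathcal H}^2$$
on a space of dimension $m+1$. Since $K=\mathcal S\mathcal S^*$ for the sampling map $\mathcal S:\mathcal H\to\mathbb R^n$, the min–max principle proves (i).

**Part (ii).** If $r\ge\beta$, the claim follows from (i), because $\operatorname{rank}(WZ)\le m$. So assume $r<\beta$. Let $q=s_{r+1}$, the dimension of the polynomials of degree at most $r$.

*Step 1: test functions.* Let $x_0$ be the centre of the domain. We claim that the vectors $(\partial^\alpha\kappa(x_0-y))_{|\alpha|\le r}$ span $\mathbb R^q$ as $y\ne x_0$ ranges over the open domain.

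If not, some nonzero polynomial $P$ of degree at most $r$ has $P(\partial)\kappa=0$ on a punctured neighbourhood of the origin. By analyticity this holds on all of $\mathbb R^d\setminus\{0\}$. The distribution $P(\partial)\kappa$ is then supported at the origin, so $P(\mathrm i\omega)S(\omega)$ is a polynomial. It tends to zero at infinity because $r<\beta$. Hence $P=0$, a contradiction.

Choose $y_1,\dots,y_q$ giving a basis. Take small closed balls $B_0,B_1,\dots,B_q$ about $x_0,y_1,\dots,y_q$, and let $f_l(x)$ be the average of $k(x,x_j)$ over $x_j\in B_l$. Each ball contains at least $cn$ design points, so
$$(f_l(x_i))_{i,l}=KV\quad\text{for a matrix }V\in\mathbb R^{n\times q}\text{ with }\|V\|_F^2\le C/n.$$
For a unit vector $\xi\in\mathbb R^q$, put $f_\xi=\sum_l\xi_lf_l$. By continuity, the radii can be fixed in advance so that, for all $z\in B_0$ and all such $\xi$,
$$\max_{|\alpha|\le r}|\partial^\alpha f_\xi(z)|\ge c,\qquad\max_{|\alpha|=r+1}|\partial^\alpha f_\xi(z)|\le C.\tag{8}$$

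*Step 2: rows with a common support.* Let $\ell=\min(h,h_0)$, where $h_0\le1$ is a constant chosen below. Partition space into cubes of side $\ell$. Group the thinned points of $B_0$ by their cube and by the support of their row of $W$. Locality allows only boundedly many supports per cube, so there are at most $C\ell^{-d}$ groups.

Call a group *large* if it has at least $c_1n\ell^d$ points. For a small $c_1$ independent of $h_0$, the large groups together contain at least $cn$ points. Take $\delta$ and $J$ from Lemma A.2 with $\theta=c_1/(2\cdot3^d)$. For $m\le cn$ and large $n$, we have $\ell/J\ge n^{-1/d}$.

Fix a large group $\mathcal G$ and a unit vector $\xi$. Let $p$ be the Taylor polynomial of $f_\xi$ of degree $r$ at a point of $\mathcal G$. Rescale the cube of $\mathcal G$ to $[0,1]^d$. By (8), the coefficient norm of $p$ in the new coordinates is at least $c\ell^r$. By Lemma A.2, $|p|\ge c\delta\ell^r$ at all points of $\mathcal G$ except at most
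$$\theta J^d\cdot3^dn(\ell/J)^d\le|\mathcal G|/2$$
of them. The Taylor remainder is $O(\ell^{r+1})$. Choosing $h_0$ small, we obtain
$$\sum_{i\in\mathcal G}f_\xi(x_i)^2\ge c|\mathcal G|\ell^{2r}\quad\text{for every unit vector }\xi.\tag{9}$$

*Step 3: counting dimensions.* The rows of $WZV$ indexed by $\mathcal G$ have rank at most $s<q$, so they annihilate some unit vector $\xi$. By (9), the same rows of $(K-WZ)V$ have squared Frobenius norm at least $c|\mathcal G|\ell^{2r}$. Summing over the large groups,
$$cn\ell^{2r}\le\|(K-WZ)V\|_F^2\le\frac Cn\|K-WZ\|_2^2.$$
Since $\ell\ge h_0h\ge h_0m^{-1/d}$, this proves (ii). ∎

### B.5 Proof of Proposition 4.5

For $h$ above any fixed $h_0$, Proposition 4.4 gives error at least $cn$. We may therefore assume that $h$ is small.

At $t\in[0,1]$, the cubic convolution weights at the nodes $-1,0,1,2$ are
$$\tfrac12(-t^3+2t^2-t),\quad\tfrac12(3t^3-5t^2+2),\quad\tfrac12(-3t^3+4t^2+t),\quad\tfrac12(t^3-t^2).$$
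Their moments about $t$ of orders $0,1,2,3$ are $1$, $0$, $0$ and $g(t)=t(1-t)(1-2t)$. Extend $g$ with period one, and write $x^{(j)}$ for the coordinates of $x$. For $|x-y|$ bounded away from zero, Taylor expansion gives
$$(\tilde k-k)(x,y)=\frac{h^3}6\sum_{j=1}^d\big[g(x^{(j)}/h)-g(y^{(j)}/h)\big]\partial_j^3\kappa(x-y)+O(h^4).$$

The function $t\mapsto\kappa(te_1)$ is analytic and positive for $t>0$ and tends to zero, so it is not quadratic on any interval. We can therefore choose nonzero smooth bumps $0\le\chi_0,\chi_1\le1$ with disjoint compact supports in the open domain, such that $\partial_1^3\kappa(x-y)$ has a fixed nonzero sign on the product of their supports. Put
$$\phi(x)=\chi_0(x)\sin(2\pi x^{(1)}/h),\qquad\Phi_h(x,y)=h^{-3}\phi(x)\chi_1(y)(\tilde k-k)(x,y).$$
The functions $\Phi_h$ are uniformly bounded. As $h\to0$, the periodic factors converge weakly to their means. Only $g(x^{(1)}/h)\sin(2\pi x^{(1)}/h)$ has nonzero mean, so
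$$\iint\Phi_h\to\frac16\int_0^1g(t)\sin(2\pi t)\,dt\iint\chi_0(x)\chi_1(y)\,\partial_1^3\kappa(x-y)\,dx\,dy.$$
The limit is nonzero because $g(t)$ and $\sin(2\pi t)$ have the same sign.

The average $n^{-2}\sum_{i,j}\Phi_h(x_i,x_j)$ has mean $(1-1/n)\iint\Phi_h$ and variance $O(1/n)$. Set $\mathbf u_i=\phi(x_i)$ and $\mathbf v_i=\chi_1(x_i)$. By Chebyshev's inequality, with probability tending to one,
$$|\mathbf u^\top(\tilde K-K)\mathbf v|\ge cn^2h^3.\tag{10}$$
Since $|\mathbf u||\mathbf v|\le n$, the proposition follows. ∎

## C. Proofs Related to Gaussian Process Applications

### C.1 Proof of Theorem 5.1

(a) Use the notation of Appendix B.2, with $|v|=1$. By (7), $\int|G|^2S\le\zeta^2\sigma^2$. If $\nu>r$, the same holds with $n$ in place of $\rho_h$, because (3) gives $|G(\omega)|\le C\sqrt n\,|h\omega|^r$ and $\int|\omega|^{2r}S<\infty$. Applying Cauchy–Schwarz in (5),
$$|v^\top(\tilde K-K)v|\le2\zeta\sigma\sqrt{v^\top Kv}+\zeta^2\sigma^2\le(\zeta+\zeta^2)(v^\top Kv+\sigma^2).$$

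(b) Constants here may depend on $\sigma$. For $h$ above a fixed $h_0$, Proposition 4.5 gives $\eta\ge\|K-\tilde K\|_2/(\|K\|_2+\sigma^2)\ge c$.

For small $h$, take $\mathbf u,\mathbf v$ from (10). Clearly $\mathbf v^\top(K+\sigma^2I)\mathbf v\le Cn^2$. Also
$$\mathbb E\,\mathbf u^\top(K+\sigma^2I)\mathbf u\le Cn+n^2\int|\hat\phi|^2S\le C(n+n^2h^6).$$
To see the last step, split the integral at $|\omega|=\pi/h$. Below this radius, $|\hat\phi|\le Ch^3$ by the rapid decay of $\hat\chi_0$. Above it, $S\le Ch^6$ and Plancherel's identity applies. Markov's inequality and (10) now give, with probability at least $0.9$ for large $n$,
$$\eta\ge\frac{cn^2h^3}{n\sqrt{n+n^2h^6}}\ge c\min(1,\sqrt n\,h^3).\qquad∎$$

### C.2 Proof of Lemma 5.2

Write the exact joint covariance of the noisy training and test responses as $LL^\top$, where
$$L=\begin{pmatrix}L_1&0\\L_3&L_2\end{pmatrix}.$$
The SKI covariance is $L(I+H)L^\top$ for a symmetric $H$ with $\|H\|_2=\eta$. Put $z=L_1^{-1}\mathbf y$. Gaussian conditioning gives $\mu=L_3z$, $\Sigma=L_2L_2^\top$, and
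$$\tilde\mu-\mu=L_2H_{21}(I+H_{11})^{-1}z,\qquad\tilde\Sigma=L_2\big[((I+H)^{-1})_{22}\big]^{-1}L_2^\top.$$
The middle factor of $\tilde\Sigma$ has its spectrum in $[1-\eta,1+\eta]$, which proves the covariance bound. Both bounds on the mean follow from $\|H_{21}(I+H_{11})^{-1}\|_2\le\eta/(1-\eta)$. For the last one, note that $z\sim\mathcal N(0,I)$ under the GP model. ∎
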